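\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\ev}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\R}{\mathbb{R}}

\title{\bf Preconditioned Heavy-Ball and Nesterov Methods:\\ Short Proofs of the Convergence Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trifonov, Levin, Chezhegov and Beznosikov obtained linear rates for the Heavy-Ball and Nesterov methods with a changing preconditioner. We give short, self-contained proofs of both theorems. For the Heavy-Ball method we show that, with their step size, the objective never increases. This replaces the virtual sequence, the changing norms and the double sums of the original proof by one scalar recursion. It also removes the restriction on how fast the preconditioner changes, and gives a last-iterate bound with four times the original exponent. For the Nesterov method we reduce the analysis to one evaluation of a quadratic model and one application of Jensen's inequality. Each printed statement needs a correction, a prefactor in the first and an omitted hypothesis in the second, and we show by examples that neither holds without one.
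\end{abstract}

\section{Introduction}
Consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x),
\end{equation}
where $f$ is $L$-smooth and $\mu$-strongly convex. Two common modifications of Gradient Descent for \eqref{eq:problem} are momentum \cite{polyak,nesterov} and scaling of the gradient by a matrix that is updated along the way, as in \textsc{Adam} \cite{adam}.

Trifonov et al.\ \cite{source} combine the two. For scaling matrices with eigenvalues in $[e,\Gamma]$, their two main theorems give, up to logarithms, the iteration complexities
\[
\frac{L\Gamma}{(1-\beta_1)\mu e}\qquad\text{and}\qquad\sqrt{\frac{L\Gamma}{\mu e}}.
\]
The first is for the Heavy-Ball method with momentum $\beta_1$, and the second is for the Nesterov method. Both proofs expand a squared distance to the solution and then control the terms that appear.

We start instead from the quadratic upper model of $f$ at the point where the gradient is computed. Besides evaluating it at the next iterate, we evaluate it at the \emph{previous} one. For the Nesterov method, that previous iterate is first moved towards the solution.

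\medskip
\noindent\textbf{Our contribution.}
\begin{itemize}
\item We prove the Heavy-Ball theorem by a different and shorter argument, based on monotonicity of $f(x_k)$. It needs fewer hypotheses than the original proof and has a stronger conclusion.
\item We prove the Nesterov theorem, with the original parameters and constants, by a single chain of inequalities in which no inner product has to be estimated or cancelled. The potential and the tools are classical, and the gain is in the derivation.
\item We identify the corrections that the two printed statements require.
\end{itemize}

\section{Related Works}
The Heavy-Ball analysis of \cite{source} follows the virtual-sequence argument of Danilova \cite{danilova}. Without scaling, global linear convergence was proved by Ghadimi, Feyzmahdavian and Johansson \cite{gfj}. The argument closest to ours is that of Danilova, Kulakova and Polyak \cite[Theorem 3]{dkp}, who also work with function values, step lengths and the Polyak--\L ojasiewicz inequality. They show that an energy $f(x_k)-f(x^*)+c\norm{x_k-x_{k-1}}^2$ contracts by the factor $1-\gamma\mu$, where $\gamma$ is the step size. Their metric is fixed, and their exponent lacks the factor $1/(1-\beta_1)$ needed here. We recover this factor by tracking the \emph{decrease} $f(x_k)-f(x_{k+1})$. We know of no earlier source for the resulting recursion, Lemma~\ref{lem:hb}.

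For the Nesterov method, the potential used in \cite{source} and below comes from the classical analysis \cite{nesterov}. Direct proofs in a fixed metric are given by Bansal and Gupta \cite{bg} and by Liu \cite[Theorem 8]{liu}. Rebegoldi and Calatroni \cite[Lemma 3.4]{rc} prove a one-step inequality of the same kind in a variable metric, for composite problems. Three devices in our proof are borrowed. Comparison with a convex combination of the iterate and the solution is used in \cite{cp,rc}. Working with the tangent plane in place of $f$ is the approach of Tseng \cite{tseng}. Convexity of the squared norm is used to handle strong convexity by Ghadimi and Lan \cite{gl}.

The bound on the growth of the scaling matrices is due to Beznosikov et al.\ \cite[Lemma 1]{bez}. We include a proof of it, so nothing below depends on a cited result.

\section{Preliminaries, requirements and notations}
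We write $\norm{\cdot}$ for the Euclidean norm and $\norm{v}_A^2=\ev{v,Av}$ for a positive definite matrix $A$. The minimizer of $f$ is $x^*$, and the tangent plane of $f$ at $y$ is
\[
\ell_y(v)=f(y)+\ev{\nabla f(y),v-y}.
\]
As in \cite{source}, the letter $e$ denotes a positive parameter. The exponential is always written $\exp$.

\subsection{Objective function}
\begin{assumption}[$\mu$-strong convexity]\label{as:strong}
There is $\mu>0$ such that $f(v)\ge\ell_y(v)+\frac\mu2\norm{v-y}^2$ for all $v,y\in\R^d$.
\end{assumption}
\begin{assumption}[$L$-smoothness]\label{as:smooth}
The gradient of $f$ is $L$-Lipschitz.
\end{assumption}
We use two standard consequences:
\begin{align}
f(v)&\le \ell_y(v)+\tfrac L2\norm{v-y}^2,\label{eq:upper}\\
\norm{\nabla f(y)}^2&\ge 2\mu\,(f(y)-f(x^*)).\label{eq:pl}
\end{align}
The first follows by integrating the gradient from $y$ to $v$, and it implies $\mu\le L$. The second follows by minimizing both sides of Assumption~\ref{as:strong} over $v$.

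\subsection{Preconditioning}
\begin{assumption}\label{as:scale}
The matrices $\hat D_k$, $k\ge-1$, are symmetric and satisfy $eI\preceq\hat D_k\preceq\Gamma I$, where $0<e\le\Gamma$.
\end{assumption}
The matrices may depend on the iterates in any way. In \cite{source} they are diagonal. They are built from $D_{-1}\succeq0$ and diagonal data $H_k$ by the rule
\begin{equation}\label{eq:rule}
D_k=\big(\beta_2D_{k-1}^p+(1-\beta_2)H_k^p\big)^{1/p},\qquad [\hat D_k]_{ii}=\max\{e,[D_k]_{ii}\},
\end{equation}
where $\beta_2\in(0,1)$ and $p\in\{1,2\}$. The next fact is relevant only to the Nesterov method.

\begin{proposition}[{\cite[Lemma 1]{bez}}]\label{prop:growth}
Let the entries of every $H_k$ in \eqref{eq:rule} be at most $\Gamma$ in absolute value. Put $C=2\Gamma/e$ if $p=1$ and $C=\Gamma^2/(2e^2)$ if $p=2$. Then $\hat D_k\preceq(1+(1-\beta_2)C)\hat D_{k-1}$ for all $k\ge0$.
\end{proposition}
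\begin{proof}
Let $a=[\hat D_{k-1}]_{ii}\ge e$. Since $(1+t)^{1/p}\le1+t/p$ for $t\ge0$,
\[
[D_k]_{ii}\le\big(a^p+(1-\beta_2)\Gamma^p\big)^{1/p}\le a\Big(1+\frac{(1-\beta_2)\Gamma^p}{p\,e^p}\Big)\le a\,(1+(1-\beta_2)C).
\]
The right-hand side is at least $e$, so it also bounds $[\hat D_k]_{ii}$.
\end{proof}

\section{Algorithms and Theoretical Results}
Algorithms~\ref{alg:hb} and~\ref{alg:n} are the methods of \cite{source}, with constant parameters as in the theorems there. The proofs are in Appendix~\ref{app}.

\begin{algorithm}[H]
\caption{\textsc{Preconditioned Heavy-Ball Method}}\label{alg:hb}
\begin{algorithmic}[1]
\REQUIRE $x_0$, step size $\gamma$, momentum $\beta_1\in[0,1)$, $V_{-1}=0$
\FOR{$k=0,1,2,\dots$}
\STATE $V_k=\beta_1V_{k-1}+\hat D_k^{-1}\nabla f(x_k)$
\STATE $x_{k+1}=x_k-\gamma V_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textsc{Preconditioned Nesterov Method}}\label{alg:n}
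\begin{algorithmic}[1]
\REQUIRE $x^0=x_f^0=x_g^0$, step size $\gamma$, momenta $\xi$ and $\theta$
\FOR{$k=0,1,2,\dots$}
\STATE $x_f^{k+1}=x_g^k-\gamma\hat D_k^{-1}\nabla f(x_g^k)$
\STATE $x^{k+1}=\xi(x_f^{k+1}-x_f^k)+x_f^k$
\STATE $x_g^{k+1}=\theta x_f^{k+1}+(1-\theta)x^{k+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:hb}
Under Assumptions~\ref{as:strong}--\ref{as:scale}, run Algorithm~\ref{alg:hb} with $\gamma=\frac{(1-\beta_1)^2e}{12L}$, and put $r=\frac{(1-\beta_1)\mu e}{12L\Gamma}$. Then $f(x_k)$ is nonincreasing, and
\begin{equation}\label{eq:last}
f(x_k)-f(x^*)\le\tfrac{12}{11}\exp(-rk)\,(f(x_0)-f(x^*))\qquad(k\ge0).
\end{equation}
Moreover, for $K\ge1$, $w_k=(1-r/4)^{-(k+1)}$ and $W_{K-1}=\sum_{k=0}^{K-1}w_k$,
\begin{equation}\label{eq:avg}
f\Big(\frac1{W_{K-1}}\sum_{k=0}^{K-1}w_kx_k\Big)-f(x^*)\le\frac{4L}{7}\exp\Big(-\frac{(1-\beta_1)\mu eK}{48L\Gamma}\Big)\norm{x_0-x^*}^2.
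\end{equation}
\end{theorem}

\begin{remark}\label{rem:hb}
The step size, weights and exponent in \eqref{eq:avg} are those of \cite[Theorem 1]{source}. The factor printed there in front of the exponential is $4L\norm{x_0-x^*}^2_{\hat D_{-1}}$. That bound follows from \eqref{eq:avg} when $e\ge1/7$, and it can fail when $e\le1/8$ (Section~\ref{sec:disc}). The last step of the proof in \cite{source} in fact yields $\frac{48L}{(1-\beta_1)e}\norm{x_0-x^*}^2_{\hat D_{-1}}$. This corrected bound follows from \eqref{eq:avg} for every $e>0$.
\end{remark}

\begin{corollary}
In Theorem~\ref{thm:hb}, the weighted average has objective error at most $\varepsilon$ once
\[
K\ge\frac{48L\Gamma}{(1-\beta_1)\mu e}\log\frac{L\norm{x_0-x^*}^2}{\varepsilon}.
\]
\end{corollary}

For Algorithm~\ref{alg:n}, define the potential
\[
\Phi_k=\norm{x^k-x^*}^2_{\hat D_{k-1}}+\frac{2\Gamma}{\mu}\big(f(x_f^k)-f(x^*)\big).
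\]

\begin{theorem}\label{thm:n}
Under Assumptions~\ref{as:strong}--\ref{as:scale}, run Algorithm~\ref{alg:n} with $\gamma=\frac eL$, $\xi=\sqrt{\frac{L\Gamma}{\mu e}}$ and $\theta=\frac{\xi}{1+\xi}$. Suppose that
\begin{equation}\label{eq:growth}
\hat D_k\preceq\Big(1+\frac1{2\xi}\Big)\hat D_{k-1}\qquad(k\ge0).
\end{equation}
Then, for every $K\ge0$,
\[
\norm{x^K-x^*}^2_{\hat D_{K-1}}\le\Phi_K\le\exp\Big(-K\sqrt{\frac{\mu e}{4L\Gamma}}\Big)\Big[\norm{x^0-x^*}^2_{\hat D_{-1}}+\frac{2\Gamma}{\mu}\big(f(x^0)-f(x^*)\big)\Big].
\]
\end{theorem}

\begin{remark}
This is the bound of \cite[Theorem 2]{source}. Condition \eqref{eq:growth} is absent from the statement there. It is imposed in the proof, which takes $\beta_2\ge1-\frac1{2C\xi}$ and applies Proposition~\ref{prop:growth}. Theorem~\ref{thm:n} therefore covers the same range of $\beta_2$ for both update rules. If \eqref{eq:growth} is dropped, the bound is false (Section~\ref{sec:disc}).
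\end{remark}

\begin{corollary}
In Theorem~\ref{thm:n}, $\norm{x^K-x^*}^2\le\varepsilon$ once $K\ge2\sqrt{\frac{L\Gamma}{\mu e}}\log\frac{\Phi_0}{e\varepsilon}$.
\end{corollary}

\section{Discussion of the results}\label{sec:disc}
We first compare the proofs with earlier ones, and then justify the two corrections.
\begin{enumerate}
\item \textbf{The Heavy-Ball proof.} The argument in \cite{source} follows a virtual sequence in the norm of $\hat D_k$. It bounds the distance from that sequence to the iterates by a sum over the whole past, and then absorbs a weighted double sum. Both of its lemmas change norms, so both need $\beta_2$ close to $1$. Our recursion involves three consecutive iterates and the Euclidean norm. It never compares $\hat D_k$ with $\hat D_{k-1}$, which is why $\beta_2$ plays no role.

\item \textbf{The Nesterov proof.} The argument in \cite{source} expands two squares, applies the three-point identity, adds two weighted copies of an auxiliary lemma, and checks the signs of four remaining terms. The concise fixed-metric proof in \cite{liu} also needs an expansion, the three-point identity and a cancellation of gradient terms. The proofs in \cite{cp,rc} use strong convexity twice and then recombine the quadratic terms. In our chain \eqref{eq:chain}, the tangent plane and the squared norm are evaluated at convex combinations with the same weights. One use of Jensen's inequality then replaces this algebra.

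\item \textbf{The prefactor in the first theorem.} Take $d=1$, $f(v)=Lv^2/2$, $x_0=1$, $\hat D_k\equiv e\le1/8$ and $K=1$. The weighted average is $x_0$, whose error is $L/2$. The bound printed in \cite{source} is strictly less than $4Le\le L/2$. The cause is a mismatch of scales: multiplying $e$, $\Gamma$ and all $\hat D_k$ by one constant changes the printed bound but not the iterates.

\item \textbf{The growth condition in the second theorem.} Take $d=1$, $f(v)=v^2/2$, $L=\mu=e=1$, $\Gamma=25$ and $x^0=1$. Let $\hat D_{-1}=\hat D_0=1$ and $\hat D_k=t\in[5,25]$ for $k\ge1$. Then $\xi=5$, and the iterates are
\[
x_f^1=0,\qquad x^1=-4,\qquad x_g^1=-\tfrac23,\qquad x^2=-\tfrac{10}3\big(1-\tfrac1t\big).
\]
Hence $\norm{x^2-x^*}^2_{\hat D_1}\ge320/9>26=\Phi_0$, and the bound fails at $K=2$. Both rules \eqref{eq:rule} produce such a $t$ from $D_{-1}=H_0=1$, $H_1=25$ and $\beta_2=1/2$, so a restriction on $\beta_2$ is needed. They also produce one for any $\beta_2<1$ if $H_1$ may exceed $\Gamma$. Thus the bound on $H_k$, which is stated in \cite{bez} and left implicit in \cite{source}, is needed too. Related instabilities under changing curvature appear in \cite{ar,ak}.
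\end{enumerate}

\section{Conclusion}
Both guarantees of \cite{source}, once corrected, follow from short one-step arguments. The proofs also separate the two methods. At the prescribed step size, the Heavy-Ball method is a descent method for every sequence of preconditioners satisfying Assumption~\ref{as:scale}. The accelerated bound for the Nesterov method requires, in addition, control of their growth.

\appendix
\section{Supplementary materials}\label{app}
After translating the variable and subtracting a constant from $f$, we may assume that
\[
x^*=0\qquad\text{and}\qquad f(x^*)=0.
\]

\subsection{Proof for the Preconditioned Heavy-Ball method}
Write $\beta=\beta_1$, $x_{-1}=x_0$ and $s_k=x_{k+1}-x_k$. We track the decrease of $f$, less a multiple of the squared step:
\[
S_k=f(x_k)-f(x_{k+1})-\frac{3L}{1-\beta}\norm{s_k}^2,\qquad S_{-1}=0.
\]
The next lemma says that this quantity accumulates just as the momentum does.

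\begin{lemma}[Descent lemma]\label{lem:hb}
In the setting of Theorem~\ref{thm:hb}, $\;S_k\ge\beta S_{k-1}+(1-\beta)\,r f(x_k)$ for all $k\ge0$.
\end{lemma}
\begin{proof}
Let $g=\nabla f(x_k)$ and $G=\gamma\ev{g,\hat D_k^{-1}g}$. The update rule reads $s_k-\beta s_{k-1}=-\gamma\hat D_k^{-1}g$. Abbreviate
\[
P=\norm{s_k}^2+\beta\norm{s_{k-1}}^2,\qquad M=\norm{s_k}^2-\beta\norm{s_{k-1}}^2.
\]
Apply \eqref{eq:upper} with $y=x_k$, one step forwards and one step backwards:
\begin{align*}
f(x_k)-f(x_{k+1})&\ge-\ev{g,s_k}-\tfrac L2\norm{s_k}^2,\\
f(x_{k-1})-f(x_k)&\le-\ev{g,s_{k-1}}+\tfrac L2\norm{s_{k-1}}^2.
\end{align*}
Subtracting $\beta$ times the second line from the first gives
\begin{equation}\label{eq:two}
S_k-\beta S_{k-1}\ge G-\frac L2P-\frac{3L}{1-\beta}M.
\end{equation}
One half of $G$ covers the last two terms. Indeed, with $\sigma=\sqrt\beta$, expanding the squares shows that
\[
2\norm{s_k-\beta s_{k-1}}^2=(1-\sigma)^2P+(1-\beta)M+2\sigma\norm{s_k-\sigma s_{k-1}}^2.
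\]
Since $\hat D_k\succeq eI$ and $1-\sigma\ge(1-\beta)/2$, it follows that
\[
\frac G2=\frac1{2\gamma}\norm{s_k-\beta s_{k-1}}^2_{\hat D_k}\ge\frac{6L}{(1-\beta)^2}\norm{s_k-\beta s_{k-1}}^2\ge\frac{3L}4P+\frac{3L}{1-\beta}M.
\]
So the right-hand side of \eqref{eq:two} is at least $G/2$. By $\hat D_k\preceq\Gamma I$ and \eqref{eq:pl},
\[
\frac G2\ge\frac{\gamma\mu}{\Gamma}f(x_k)=(1-\beta)\,rf(x_k).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hb}]
Lemma~\ref{lem:hb} and $S_{-1}=0$ give $S_k\ge0$ for all $k$, so $f(x_k)$ is nonincreasing. Unrolling the recursion and using this monotonicity,
\[
f(x_k)-f(x_{k+1})\ge S_k\ge(1-\beta)\,r\sum_{j=0}^k\beta^{k-j}f(x_j)\ge r(1-\beta^{k+1})f(x_k).
\]
Hence $f(x_{k+1})\le\exp(-r+r\beta^{k+1})f(x_k)$. Multiplying these inequalities proves \eqref{eq:last}, because $r\sum_{j\ge1}\beta^j\le\frac r{1-\beta}\le\frac1{12}$ and $\exp(\frac1{12})\le\frac{12}{11}$.

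For the average, put $\tau=1-r/4\ge\frac{47}{48}$. Then $\exp(-r)\le1-r/2\le\tau^2$, so
\[
\sum_{k=0}^{K-1}w_k\exp(-rk)\le\sum_{k=0}^{K-1}\tau^{k-1}=\tau^{K-1}W_{K-1}.
\]
By convexity and \eqref{eq:last}, the left-hand side of \eqref{eq:avg} is at most $\frac{12}{11}\tau^{K-1}f(x_0)\le\frac87\exp(-rK/4)f(x_0)$. Finally, $f(x_0)\le\frac L2\norm{x_0}^2$ by \eqref{eq:upper}.
\end{proof}

\subsection{Proof for the Preconditioned Nesterov method}
\begin{proof}[Proof of Theorem~\ref{thm:n}]
Fix $k$, and write $y=x_g^k$, $A=\hat D_k$, $\lambda=1-1/\xi\in[0,1)$ and $c=2\gamma\xi^2=2\Gamma/\mu$. The choice of $\theta$ means that $\xi(y-x_f^k)=x^k-y$, and this also holds for $k=0$. The definitions of $x^{k+1}$ and $y$ therefore give
\begin{equation}\label{eq:id}
\xi(x_f^{k+1}-\lambda x_f^k)=x^{k+1},\qquad \xi(y-\lambda x_f^k)=\lambda x^k+(1-\lambda)y.
\end{equation}
Consider the quadratic model
\[
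Q(v)=c\,\ell_y(v)+\xi^2\norm{v-y}_A^2.
\]
It satisfies $Q\ge cf$, by \eqref{eq:upper} and $A\succeq\gamma LI$. Its minimizer is $x_f^{k+1}$, so $Q(v)=Q(x_f^{k+1})+\xi^2\norm{v-x_f^{k+1}}_A^2$. Evaluate both expressions for $Q$ at $v=\lambda x_f^k$ and use \eqref{eq:id}:
\begin{equation}\label{eq:chain}
\begin{aligned}
\Phi_{k+1}\le Q(\lambda x_f^k)&=c\,\ell_y(\lambda x_f^k)+\norm{\lambda x^k+(1-\lambda)y}_A^2\\
&\le\lambda\big[c\,\ell_y(x_f^k)+\norm{x^k}_A^2\big]+(1-\lambda)\big[c\,\ell_y(0)+\norm{y}_A^2\big].
\end{aligned}
\end{equation}
The second line is Jensen's inequality. The first bracket is at most $(1+\frac1{2\xi})\Phi_k$, by $\ell_y\le f$ and \eqref{eq:growth}. The second bracket is nonpositive, since Assumption~\ref{as:strong} at $v=0$ gives $c\,\ell_y(0)\le-\Gamma\norm y^2$. Thus
\[
\Phi_{k+1}\le\Big(1-\frac1\xi\Big)\Big(1+\frac1{2\xi}\Big)\Phi_k\le\exp\Big(-\frac1{2\xi}\Big)\Phi_k.
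\]
Iterating, with $\frac1{2\xi}=\sqrt{\frac{\mu e}{4L\Gamma}}$ and $x_f^0=x^0$, proves the theorem.
\end{proof}

\end{document}
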